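# A CONVERSE TO THE SERIES EXPANSION CENTRAL LIMIT THEOREM: EMPIRICAL PROCESSES OF PAIRWISE INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a marginal law and a countable class of square integrable functions. This paper shows that the empirical process is bounded in probability for every pairwise independent sequence with that marginal if and only if the class has series expansions of the kind used by Andrews (1989). Otherwise boundedness fails for a stationary, absolutely regular, triplewise independent sequence that obeys the central limit theorem for each single function. The worst-case expected supremum converges to exactly the best constant in the series bound. Upper and lower bounds are also given for every sample size. For half-spaces in $R^k$, $k\ge2$, and a bounded, compactly supported density that is bounded below on a ball, the worst-case error of the empirical measure has exact order $n^{-1/(k+1)}$. For pairwise independent signs, the worst-case expected supremum over any finite index set is determined within a factor of six.

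Keywords: Empirical process, half-spaces, pairwise independence, reproducing kernel, series expansion, stochastic equicontinuity, two-summing norm.

## 1. INTRODUCTION

This paper determines which classes of functions have tight empirical processes when only the joint laws of pairs of observations are specified. The question comes from Andrews (1989). He proves stochastic equicontinuity by expanding the index functions in a series and applying the Cauchy–Schwarz inequality, and he notes that fewer classes can be treated in this way than by chaining. His argument, however, uses nothing about the random variables (rv's) except covariances. Could a better argument reach more classes from the same information?

We show that it could not. Fix a marginal law and a countable class. The series condition is necessary as well as sufficient for tightness under all pairwise independent sequences, and the series inequality is asymptotically attained, including its constant. We also prove a converse at each sample size, with a universal constant: if every pairwise independent sample of size $n$ is accurate on a class, then the class is correspondingly close in $L^1$ to one that has series expansions.

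Earlier work on the failure of limit theorems under pairwise independence concerns particular statistics. Janson (1988), Bradley (1989), and Bradley and Pruss (2009) construct sequences whose sums violate the central limit theorem (CLT). In our counterexample every such sum obeys the CLT, and only uniformity fails. The closest result is that of Narayanan (2018), who shows that the worst-case expected maximum of a pairwise independent random walk has order $\sqrt n\log n$. For distribution functions on the line, a logarithmic loss under covariance conditions is treated in Rio (2017, Ch. 7). We know of no earlier characterization for general classes.

The constant in the series bound is the two-summing norm of Pietsch (1967). Its role for processes constrained only by their covariance is classical; see Schwartz (1973) and Bennett (1976). The work here lies in realizing an extremal process by observations that have a prescribed marginal and are exactly pairwise independent. Like Narayanan, we plant a large deviation and then cancel the correlations that it creates. To do so for an arbitrary class, we use the sine transformation of Krivine (1979) and a selection argument of Grothendieck type (compare Tropp (2009)).

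The results have two limitations. First, the counterexample mixes at no prescribed rate. With summable absolute regularity coefficients, bracketing covers further classes (Doukhan, Massart, and Rio (1995)). Second, our finite-sample upper and lower bounds agree for half-spaces, but not for every class.

Section 2 contains the general results. Section 3 applies them to smooth functions and half-spaces in $R^k$. Section 4 gives a two-sided bound for sampling designs.

## 2. A CONVERSE TO THE SERIES CLT

### 2.1. *The Series Condition*

Let $P$ be a probability measure on a measurable space $\mathcal X$. Let $\mathcal F$ be a countable class of real measurable functions with $Pf^2<\infty$.[1] Write $\bar f=f-Pf$ and $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$. For rv's $X_1,\dots,X_n$, each with law $P$, define

$$\nu_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\bar f(X_i),\qquad \|\nu_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu_n(f)|. \tag{2.1}$$

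The rv's are *pairwise* (*triplewise*) *independent* if every set of at most two (three) of them is independent.

ASSUMPTION S. *There are functions $h_j$ with $Ph_j=0$ and $\sum_jPh_j^2<\infty$ such that every $f\in\mathcal F$ satisfies $\bar f=\sum_jc_j(f)h_j$ almost everywhere, with $\sum_jc_j(f)^2\le1$.*

This is Andrews's Assumption A for pairwise independent, identically distributed rv's, apart from centering, a null set, and boundedness of the coefficients.[2]

To measure the size of an expansion, let $T=(t_a)$ be a family in a real Hilbert space $H$. Write $t\otimes t$ for the operator $h\mapsto\langle t,h\rangle t$.

DEFINITION. *The series norm of $T$ is*

$$\pi_2(T)=\inf\{(\operatorname{tr}S)^{1/2}: S\ge0,\ t_a\otimes t_a\le S\ \text{ for all }a\}. \tag{2.2}$$

*For $H=L^2(P)$, put $\Pi(\mathcal F)=\Pi_P(\mathcal F)=\pi_2(\bar{\mathcal F})$ and*

$$\kappa_n(T)=\inf_{(s_a)\subset L^2(P)}\Big\{\sqrt n\,\sup_a\|t_a-s_a\|_1+\pi_2((s_a))\Big\}. \tag{2.3}$$

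In (2.2) we may compress $S$ to the closed span of $T$. We may also write $S=\sum h_j\otimes h_j$ with nonzero orthogonal $h_j$. Then $t\otimes t\le S$ if and only if $t=\sum c_jh_j$ with $\sum c_j^2\le1$. Sufficiency is the Cauchy–Schwarz inequality and does not need orthogonality. For necessity, note that $t\perp\ker S$, and test the inequality on $\sum_{j\le J}c_jh_j/\|h_j\|^2$.

In $L^2(P)$ the series also converges almost everywhere, because $\sum h_j^2<\infty$ almost everywhere. Thus Assumption S says that $\Pi(\mathcal F)<\infty$. Moreover, $\Pi(\mathcal F)^2$ is the infimum of $\sum Ph_j^2$ over all expansions, and the $h_j$ can be taken orthogonal.

The next lemma is a standard duality; see, e.g., Matoušek, Nikolov, and Talwar (2020) for a closely related form.

LEMMA 1. *If $T=(t_a)$ is finite, then*

$$\pi_2(T)=\sup\sum_a\lambda_a\langle\xi_a,t_a\rangle, \tag{2.4}$$

*where the supremum is over probability vectors $\lambda$ and vectors $\xi_a$ with $\sum\lambda_a\xi_a\otimes\xi_a\le I$. The $\xi_a$ may be restricted to the span of $T$. In particular, $\pi_2$ is a norm on such families. Also, $\pi_2(T)^2\le\sum\|t_a\|^2$, with equality for orthogonal families.*

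PROOF OF LEMMA 1. If $S$ is as in (2.2), then

$$\sum\lambda_a\langle\xi_a,t_a\rangle\le\Big(\sum\lambda_a\langle S\xi_a,\xi_a\rangle\Big)^{1/2}\le(\operatorname{tr}S)^{1/2}.$$

For the converse, work in $V=\operatorname{span}T$ and fix $\epsilon>0$. Choose $\lambda$ to maximize $\operatorname{tr}B^{1/2}$, where $B=\epsilon I+\sum\lambda_at_a\otimes t_a$. Put $\xi_a=B^{-1/2}t_a$ and $\phi=\sum\lambda_a\langle\xi_a,t_a\rangle$. Then $\sum\lambda_a\xi_a\otimes\xi_a\le I$.

The first-order condition for $\lambda$ is $\langle B^{-1/2}t_a,t_a\rangle\le\phi$ for all $a$. Hence $t_a\otimes t_a\le\phi B^{1/2}$. Since $\operatorname{tr}B^{1/2}=\phi+\epsilon\operatorname{tr}B^{-1/2}$, we obtain

$$\pi_2(T)^2\le\phi\,(\phi+\sqrt\epsilon\dim V).$$

Letting $\epsilon\to0$ proves (2.4).

The choice $S=\sum t_a\otimes t_a$ gives the stated upper bound. For nonzero orthogonal $t_a$, every $S$ in (2.2) has $\operatorname{tr}S\ge\sum\langle St_a,t_a\rangle/\|t_a\|^2\ge\sum\|t_a\|^2$. □

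LEMMA 2. *For countable $T\subset L^2(P)$, each of $\pi_2(T)$ and $\kappa_n(T)$ is the supremum of its values on finite subfamilies.*

PROOF OF LEMMA 2. Suppose the supremum $K$ for $\kappa_n$ is finite. For the first $m$ members of $T$, choose $s_a^m$ and $S_m\ge s_a^m\otimes s_a^m$ such that $A_m+B_m\le K+1/m$, where

$$A_m=\sqrt n\max_{a\le m}\|t_a-s_a^m\|_1,\qquad B_m=(\operatorname{tr}S_m)^{1/2}.$$

These vectors and operators are bounded and live on a separable subspace. Along a subsequence, $A_m\to A$, $B_m\to B$, $S_m\to S$ in the weak operator topology, and $s_a^m\to s_a$ weakly for each $a$. Then $s_a\otimes s_a\le S$. Lower semicontinuity gives $\operatorname{tr}S\le B^2$ and $\sqrt n\|t_a-s_a\|_1\le A$. So $\kappa_n(T)\le K$. For $\pi_2$, use the same argument with $s_a^m=t_a$. □

### 2.2. *The Series Bound Is Attained*

Let $R_n$ be the supremum of $E\|\nu_n\|_{\mathcal F}$ over all pairwise independent $X_1,\dots,X_n$ with marginal $P$. Define $R_n'$ in the same way with triplewise independence.

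THEOREM 1. *For all $n$, $R_n'\le R_n\le\Pi(\mathcal F)$. As $n\to\infty$, both $R_n'$ and $R_n$ converge to $\Pi(\mathcal F)\in[0,\infty]$.*

PROOF OF THEOREM 1. The upper bound is Andrews's inequality. Under Assumption S, $\|\nu_n\|_{\mathcal F}^2\le\sum\nu_n(h_j)^2$ almost surely. Hence pairwise independence gives

$$E\|\nu_n\|_{\mathcal F}^2\le\Pi(\mathcal F)^2. \tag{2.5}$$

For the lower bound, Lemma 2 allows us to take $\mathcal F$ finite, with $\Pi(\mathcal F)>0$. Fix a small $\epsilon>0$. Choose a finite partition of $\mathcal X$ into cells of positive probability such that the conditional expectations $t_f$ of the $\bar f$ satisfy $\sum_f\|\bar f-t_f\|_2^2\le\epsilon^2$. Let $V$ be the space of mean zero functions that are constant on cells. By Lemma 1, there is a finitely valued rv $\xi$ in $V$ with $E\,\xi\otimes\xi\le I$ and

$$E\max_f|\langle\xi,t_f\rangle|\ge\Pi(\mathcal F)-2\epsilon. \tag{2.6}$$

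Multiply $\xi$ by an independent uniform sign. Then add an independent, symmetric, finitely valued vector that brings its covariance up to $I$. By Jensen's inequality, (2.6) persists. Now $\xi$ has the same moments through degree three as a standard Gaussian vector $G$ in $V$.

Let $\Psi(v)$ list the monomials of degrees one to three in the coordinates of $v$, and put $m=E\Psi(G)$. This point is interior to the convex hull of $\Psi(V)$. Otherwise a supporting hyperplane would give a nonzero, nonnegative polynomial with Gaussian mean zero. So $m$ is interior to the convex hull of finitely many points of $\Psi(V)$.

Associate with cell counts $(n_A)$ that sum to $n$ the point

$$v=\sqrt n\sum_A\Big(\frac{n_A}{nP(A)}-1\Big)1_A\in V.$$

Let $\Lambda_n$ be the set of these points. Every point of $V$ is a limit of points of $\Lambda_n$. Therefore a fixed ball about $m$ lies in the convex hull of $\Psi(\Lambda_n)$ for all large $n$.

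Choose $\Lambda_n$-valued rv's $\xi_n$ that converge to $\xi$ on its finite sample space. Let $m_n$ be the expectation of $\Psi(v)$ under multinomial counts. Since $m_n\to m$ and $E\Psi(\xi_n)\to m$,

$$\epsilon^{-1}\big(m_n-(1-\epsilon)E\Psi(\xi_n)\big)\to m.$$

For large $n$, the left side therefore equals $E\Psi(\zeta_n)$ for some $\Lambda_n$-valued rv $\zeta_n$. Let $v$ equal $\xi_n$ with probability $1-\epsilon$ and $\zeta_n$ otherwise. The corresponding counts have exactly the multinomial moments through degree three.

List $n$ cell labels with these counts in uniformly random order. The probability of given labels in three given positions is the expectation of a cubic polynomial in the counts, so it is the same as for iid labels. Given the labels, draw the $X_i$ independently from $P$ conditioned on their cells. The $X_i$ are triplewise independent with marginal $P$, and the conditional mean of $\nu_n(f)$ given the labels is $\langle v,t_f\rangle$. Jensen's inequality and (2.6) yield

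$$\liminf_n R_n'\ge(1-\epsilon)(\Pi(\mathcal F)-2\epsilon).$$

Let $\epsilon\to0$. □

### 2.3. *A Necessary and Sufficient Condition*

Theorem 1 uses a different sample for each $n$. We now produce a single well-behaved sequence. Put $\rho(f,g)=\|\bar f-\bar g\|_2$.

DEFINITION. *A sequence $\{X_i\}$ with marginal $P$ is regular if it is strictly stationary, absolutely regular ($\beta$-mixing), and triplewise independent, and if $\nu_n(h)\xrightarrow{d}N(0,P\bar h^2)$ for every $h\in L^2(P)$.*

THEOREM 2. *The following are equivalent.*

(a) *Assumption S holds.*

(b) *$\mathcal F$ is totally bounded under $\rho$. Moreover, $\{\nu_n\}$ is stochastically equicontinuous for every triangular array with marginals $P$ that satisfies $E\nu_n(h)^2\le CPh^2$ for some $C$, all $n$, and all $h\in L^2(P)$.*

(c) *$\|\nu_n\|_{\mathcal F}=O_p(1)$ for every regular sequence.*

*If* (a) *fails, there is a regular sequence for which $\|\nu_n\|_{\mathcal F}\to\infty$ in probability along a subsequence.*

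*Comments:* 1. The arrays in (b) include all pairwise independent ones. In particular, the empirical process CLT holds for every regular sequence if and only if Assumption S holds.

2. "Triplewise" cannot be replaced by "four-wise." For uniform $P$, half-lines violate Assumption S, by Theorems 1 and 4. Under four-wise independence, however, $E\nu_n(1_{(s,t]})^4\le4(t-s)^2$ for $t-s\ge1/n$. Theorem 12.2 of Billingsley (1968) and monotonicity then give $\|\nu_n\|_{\mathcal F}=O_p(1)$.

PROOF OF THEOREM 2. The implication (a) ⇒ (b) is Andrews's. With orthogonal $h_j$, the class $\bar{\mathcal F}$ lies in a compact ellipsoid, and

$$E\sup_{\rho(f,g)<\delta}|\nu_n(f)-\nu_n(g)|\le\sqrt C\Big(\delta J+2\Big(\sum_{j>J}Ph_j^2\Big)^{1/2}\Big).$$

Choose $J$ large and then $\delta$ small. The implication (b) ⇒ (c) follows by taking a finite net and using Chebyshev's inequality. It remains to prove the last assertion.

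Suppose $\Pi(\mathcal F)=\infty$, and put $\sigma^2=\sup_fP\bar f^2$. If $\sigma=\infty$, an iid sequence works: apply the CLT to functions whose variances tend to infinity. Assume from now on that $\sigma<\infty$.

By Lemma 2, there are finite $\mathcal F_l\subset\mathcal F$ with $\Pi_l=\Pi(\mathcal F_l)\ge4^l$. Theorem 1 gives triplewise independent samples with $E\|\nu_n\|_{\mathcal F_l}\to\Pi_l$. By (2.5), these suprema converge to $\Pi_l$ in mean square. Hence there are increasing $n_l$, and laws $Q_l$ of triplewise independent samples of size $n_l$, such that

$$Q_l\big(\|\nu_{n_l}\|_{\mathcal F_l}\ge4^l/2\big)\ge1-1/l. \tag{2.7}$$

Set $n_0=1$ and $Q_0=P$. Put $p_l=2^{-l-1}/n_l$ for $l\ge1$, and $p_0=1-\sum_{l\ge1}p_l\ge1/2$.

Divide the integers into blocks by a stationary renewal process in which a block has type $l$, and length $n_l$, with probability $p_l$. The mean length is $\mu\le3/2$. Let $W_i$ record the type of the block containing $i$ and the position of $i$ within it. Given $W$, fill the blocks independently, using $Q_l$ for type $l$. The resulting sequence $\{X_i\}$ is stationary. It is triplewise independent with marginal $P$, because this is true conditionally on $W$.

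The process $W$ is a stationary, irreducible, aperiodic Markov chain with countably many states. It is therefore absolutely regular (Bradley (2005, Sec. 3)). Unless $0$ and $s$ share a block, $(X_i)_{i\le0}$ and $(X_i)_{i\ge s}$ arise from $(W_i)_{i\le0}$ and $(W_i)_{i\ge s}$ by independent randomizations. Thus

$$\beta_X(s)\le\beta_W(s)+\Pr(0\text{ and }s\text{ share a block})\to0.$$

For $h\in L^2(P)$, the sums of $\bar h(X_i)$ over the blocks that start after time 0 are iid, with mean zero and variance $\mu P\bar h^2$. The number of blocks completed by time $n$ is asymptotic to $n/\mu$. The two incomplete blocks contribute $O_p(1)$, by stationarity. Anscombe's theorem gives the CLT, so the sequence is regular.

Finally, let $N_l=l2^{l+2}n_l$. With probability at least $1-e^{-l}$, one of the first $N_l/2$ blocks that start after time 0 has type $l$. With probability tending to one, all these blocks end by time $N_l$, since $\mu<2$. On these events, take the first block of type $l$, and let $f^*\in\mathcal F_l$ maximize the absolute centered sum over it.

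Given $W$ and the contents of this block, the sum of $\bar f^*(X_i)$ over the remaining $i\le N_l$ has mean zero and variance at most $N_l\sigma^2$. By (2.7), with probability tending to one,

$$\|\nu_{N_l}\|_{\mathcal F}\ge\tfrac12\,4^l\,(l2^{l+2})^{-1/2}-O_p(1).$$

The right side diverges in probability. □

Theorem 2 has a distribution-free form.

COROLLARY 1. *Let $\mathcal F$ be a countable class of bounded measurable functions. The conditions of Theorem 2 hold for every $P$ if and only if*

$$f(x)=b_f+\langle v_f,u(x)\rangle\qquad\forall f\in\mathcal F,\ x\in\mathcal X, \tag{2.8}$$

*for some constants $b_f$ and bounded families $\{v_f\}$ and $\{u(x)\}$ in a Hilbert space. That is, modulo constants, $\mathcal F$ lies in a ball of a reproducing kernel Hilbert space with bounded kernel.*

PROOF OF COROLLARY 1. Suppose (2.8) holds, and rescale so that $\|v_f\|\le1$. Project $u$ on the closed span of the $v_f$. Its coordinates are then measurable, and their centered versions satisfy Assumption S.

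Conversely, suppose $\Pi_P(\mathcal F)<\infty$ for every $P$. If $P\ge cP'$, recentering an expansion shows that $\Pi_{P'}\le c^{-1/2}\Pi_P$. Hence $\gamma=\sup_P\Pi_P(\mathcal F)$ is finite. Otherwise we could choose $P_l$ with $\Pi_{P_l}\ge2^l$, and $P=\sum2^{-l}P_l$ would have $\Pi_P=\infty$.

Fix finite sets $\mathcal X_0\subset\mathcal X$ and $\mathcal F_0\subset\mathcal F$. Consider the matrices $K$ on $\mathcal X_0$ for which there are constants $b_f$ with

$$(f-b_f)(f-b_f)'\le K\qquad\forall f\in\mathcal F_0. \tag{2.9}$$

They form a convex set. For each $P$ with full support on $\mathcal X_0$, the choices $K=\sum h_jh_j'$ show that $\inf_K\sum_xP(x)K(x,x)\le\gamma^2$. Mixing with the uniform law extends this to all $P$ on $\mathcal X_0$. By the minimax theorem, some $K$ satisfies (2.9) and has $\max_xK(x,x)\le\gamma^2+1$.

The entries of $K$ and the constants $b_f$ range over fixed compact intervals. Tychonoff's theorem therefore gives a bounded kernel on all of $\mathcal X$, and constants $b_f$, that satisfy (2.9) on every finite set. Inequality (2.9) says that $f-b_f$ lies in the unit ball of the associated reproducing kernel Hilbert space. □

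*Comment:* For indicators of subsets of a countable $\mathcal X$, (2.8) says that the incidence matrix is a bounded Schur multiplier. Beke, Goh, Hatami, Jaffe, and Naylor have shown that every idempotent Schur multiplier is a finite signed sum of contractive ones (see Levene (2026)). The contractive ones correspond to families of disjoint sets (Katavolos and Paulsen (2005)). So a class of sets satisfies Corollary 1 exactly when there are finitely many families, each consisting of disjoint sets, such that every indicator in the class is a signed sum using at most one set from each family.

### 2.4. *Bounds for Every Sample Size*

When $\Pi(\mathcal F)=\infty$, Theorem 1 does not say how fast $R_n$ grows. To describe the growth, define a bracketing version of (2.3):

$$\kappa_n^{[\,]}(\mathcal F)=\inf\Big\{\sqrt n\sup_fP(f^+-f^-)+\Pi(\{f^+,f^-:f\in\mathcal F\})\Big\}.$$

The infimum is over square integrable brackets with $f^-\le f\le f^+$ almost everywhere.

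THEOREM 3. *For every $n$, $P$, and countable $\mathcal F\subset L^2(P)$,*

$$\frac1{120}\,\kappa_n(\bar{\mathcal F})\le R_n'\le R_n\le\kappa_n^{[\,]}(\mathcal F). \tag{2.10}$$

*Comment:* The outer terms can have different orders. Let $P$ be uniform on the plane over the field of prime order $q\ge n$, and let $\mathcal F$ consist of the indicators of lines. Then $\kappa_n(\bar{\mathcal F})\le2\sqrt n/q$. But if $A$ and $B$ are independent and uniform, the points $A+iB$ are pairwise independent and collinear. So $R_n\ge\sqrt n(1-1/q)$.

Three lemmas enter the proof. The first identifies the perturbation to be planted. Call a jointly measurable random function $g$ *admissible* if

$$|g|\le1\quad\text{and}\quad E\langle g,h\rangle^2\le\|h\|_2^2/n\quad\forall h\in L^2(P). \tag{2.11}$$

LEMMA 3. (i) *For countable $T$ and admissible $g$, $\sqrt n\,E\sup_a|\langle g,t_a\rangle|\le\kappa_n(T)$.*

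(ii) *For finite $T$, there is an admissible $g$, taking the value $g_a$ with probability $\lambda_a$, such that $\sqrt n\sum\lambda_a\langle g_a,t_a\rangle=\kappa_n(T)/2$.*

PROOF OF LEMMA 3. If $s_a\otimes s_a\le S$, then $|\langle g,t_a\rangle|\le\|t_a-s_a\|_1+\langle Sg,g\rangle^{1/2}$. Also $E\langle Sg,g\rangle\le\operatorname{tr}S/n$. This proves (i).

For (ii), observe that $\kappa_n$ is a seminorm dominated by both $\sqrt n\max_a\|\cdot\|_1$ and $\pi_2$. The Hahn–Banach theorem gives a linear functional $(w_a)$, dominated by both, with $\sum\langle w_a,t_a\rangle=\kappa_n(T)$.

The first domination means that $\sum\|w_a\|_\infty\le\sqrt n$. Thus $|w_a|\le\sqrt n\lambda_a'$ for some probability vector $\lambda'$. The second means that, for some probability vector $\lambda''$,

$$\sum_a\langle w_a,h\rangle^2/\lambda_a''\le\|h\|_2^2\qquad\forall h, \tag{2.12}$$

with $0/0=0$. Indeed, the set of families satisfying (2.12) for some $\lambda''$ is closed and convex, because $x^2/y$ is jointly convex and lower semicontinuous. By Lemma 1, its support function is $\pi_2$.

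Take $\lambda=(\lambda'+\lambda'')/2$ and $g_a=w_a/(2\sqrt n\lambda_a)$. Since $2\lambda_a\ge\max(\lambda_a',\lambda_a'')$, (2.11) holds. □

The second lemma cancels correlations exactly.

LEMMA 4. *Let $z$ be a finitely valued rv in $[-1,1]^n$ with $M=Ezz'\le I$. There is a vector $\sigma$ of triplewise independent uniform signs, with the same law as $-\sigma$, such that $E\|\sigma\|\ge\frac13E\|z\|$ for every seminorm on $R^n$.*

PROOF OF LEMMA 4. Given $z$, let $\sigma^{(1)}$ have independent sign coordinates with means $z_i$. Then $E\sigma_i^{(1)}\sigma_j^{(1)}=M_{ij}$ for $i\ne j$. By Jensen's inequality, $E\|\sigma^{(1)}\|\ge E\|z\|$.

By the Schur product theorem, every entrywise power of $M$ lies between $0$ and $I$. The matrix $N$ with entries $\sin(\pi M_{ij}/4)$ therefore has operator norm at most $\sinh(\pi/4)<1$. Let $D$ be diagonal with $D_{ii}=1+N_{ii}\ge1$. Then $D-N$ is a correlation matrix. Let $\sigma^{(2)}$ be the vector of signs of a centered Gaussian vector with this correlation matrix. The arcsine formula gives

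$$E\sigma_i^{(2)}\sigma_j^{(2)}=\frac2\pi\arcsin(-N_{ij})=-M_{ij}/2\qquad(i\ne j).$$

Choose $\sigma^{(1)}$ with probability $1/3$ and $\sigma^{(2)}$ with probability $2/3$. Multiply the result by an independent uniform sign. Every product of one, two, or three distinct coordinates then has mean zero, which is triplewise independence. □

Condition (2.11) is an operator bound in the population, whereas Lemma 4 needs one in the sample. The third lemma obtains it by downweighting some observations.

LEMMA 5. *Let $u:\mathcal X\to R^m$ be measurable, with $|u|\le1$ and $P(v'u)^2\le|v|^2/n$ for all $v$. Let $w\ge0$ be integrable, and let $Z_1,\dots,Z_n$ be iid with law $P$. There are measurable functions $d_i\in[0,1]$ of $(Z_1,\dots,Z_n)$ such that*

$$\sum_id_iu(Z_i)u(Z_i)'\le25I\qquad\text{and}\qquad E\sum_id_iw(Z_i)\ge\tfrac12nPw. \tag{2.13}$$

PROOF OF LEMMA 5. Write $u_i=u(Z_i)$ and $w_i=w(Z_i)$. Let $L$ be the maximum of $\sum d_iw_i$ over $d\in[0,1]^n$, subject to the matrix inequality in (2.13). By the minimax theorem,

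$$L=\inf_{Y\ge0}\Big\{25\operatorname{tr}Y+\sum_i(w_i-u_i'Yu_i)_+\Big\}.$$

Put $\Gamma=\sup_{|v|\le1}\sum_i\sqrt{w_i}\,|v'u_i|$. For standard Gaussian $G$,

$$(u_i'Yu_i)^{1/2}=\sqrt{\pi/2}\;E_G|u_i'Y^{1/2}G|.$$

It follows that $\sum_i(w_iu_i'Yu_i)^{1/2}\le\Gamma(\pi\operatorname{tr}Y/2)^{1/2}$. Use $(a-b)_+\ge a-\sqrt{ab}$ and minimize over $\operatorname{tr}Y$ to obtain

$$L\ge\sum_iw_i-\pi\Gamma^2/200. \tag{2.14}$$

For each $v$, the sum that defines $\Gamma$ has mean at most $\sqrt{nPw}$, by the Cauchy–Schwarz inequality. Symmetrization and the contraction inequality each cost a factor of two in $L^2$ (Ledoux and Talagrand (1991, Lemma 6.3 and Thm. 4.12)). With iid uniform signs $e_i$, they give

$$(E\Gamma^2)^{1/2}\le\sqrt{nPw}+4\Big(E\Big|\sum_ie_i\sqrt{w_i}\,u_i\Big|^2\Big)^{1/2}\le5\sqrt{nPw}.$$

Hence $EL\ge(1-\pi/8)nPw\ge\frac35nPw$.

Decreasing the $d_i$ preserves feasibility, so some feasible rational vector has value at least $5L/6$. Take the first such vector in a fixed enumeration. This choice is measurable and satisfies (2.13). □

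PROOF OF THEOREM 3. For the upper bound, note that

$$\nu_n(f^-)-\sqrt nP(f^+-f^-)\le\nu_n(f)\le\nu_n(f^+)+\sqrt nP(f^+-f^-),$$

and apply (2.5) to the brackets.

For the lower bound, Lemma 2 allows us to take $\mathcal F$ finite. Obtain $\lambda_f$ and $g_f$ from Lemma 3(ii) with $T=\bar{\mathcal F}$. Put

$$u=(\sqrt{\lambda_f}\,g_f)_{f\in\mathcal F},\qquad w=\sum_f\lambda_fg_f\bar f.$$

Then $|u|\le1$ and $\sqrt nPw=\kappa_n(\bar{\mathcal F})/2$. By (2.11), the map $h\mapsto P(uh)$ has norm at most $n^{-1/2}$. So does its adjoint $v\mapsto v'u$. Apply Lemma 5 to $u$ and the positive part of $w$, and reset $d_i=0$ wherever $w(Z_i)\le0$. Then (2.13) holds for $w$ itself.

Condition on $Z=(Z_1,\dots,Z_n)$. Let $z$ equal $(d_ig_f(Z_i)/5)_{i\le n}$ with probability $\lambda_f$. Its second moment matrix is the Gram matrix of the vectors $d_iu(Z_i)/5$. This matrix is at most $I$, by (2.13) and $d_i^2\le d_i$. Construct $\sigma$ from $z$ as in Lemma 4; the construction is measurable in $Z$. We get

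$$E\max_f\Big|\sum_i\sigma_i\bar f(Z_i)\Big|\ge\frac1{15}E\sum_id_iw(Z_i)\ge\frac{nPw}{30}. \tag{2.15}$$

Let $Z^*$ be a copy of $Z$ that is independent of $(Z,\sigma)$. Define

$$X_i=Z_i\ \text{ if }\sigma_i=1,\qquad X_i=Z_i^*\ \text{ if }\sigma_i=-1.$$

Any three of the signs are jointly independent of $(Z,Z^*)$. Therefore the $X_i$ are triplewise independent with marginal $P$. Average over $Z^*$, and then use the conditional symmetry of $\sigma$:

$$\sqrt n\,E\|\nu_n\|_{\mathcal F}\ge E\max_f\Big|\sum_{i:\sigma_i=1}\bar f(Z_i)\Big|\ge\frac12E\max_f\Big|\sum_i\sigma_i\bar f(Z_i)\Big|.$$

By (2.15), $E\|\nu_n\|_{\mathcal F}\ge\sqrt nPw/60=\kappa_n(\bar{\mathcal F})/120$. □

## 3. SMOOTH FUNCTIONS AND HALF-SPACES IN $R^k$

For independent rv's, structure such as dependence on a single index reduces the smoothness that a class needs. Under pairwise independence it need not help. Let $P$ be uniform on $[0,1]^k$, let $q>0$, and consider

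$$\mathcal F=\{|j|^{-q}\cos(2\pi j'x):j\in\{1,2,\dots\}^k\}.$$

These are single-index functions, bounded in the Hölder norm of order $q$. Their sup-norm covering numbers are polynomial, so the iid CLT holds for every $q>0$. They are also orthogonal, so Lemmas 1 and 2 give $\Pi(\mathcal F)^2=\frac12\sum|j|^{-2q}$. By Theorem 2, the CLT holds for all regular sequences if and only if $q>k/2$. This is the same threshold that Andrews obtains for a full Sobolev ball under strong mixing.

For half-spaces, Theorem 3 gives the exact order of the worst case.

ASSUMPTION H. *$P$ has a bounded density $p$ on $R^k$. The density has bounded support and is bounded away from zero on some ball.*

THEOREM 4. *Let $\mathcal F$ consist of the indicators of closed half-spaces. Under Assumption H, for $n\ge2$ and with constants depending on $P$,*

$$R_n'\asymp R_n\asymp\begin{cases}\log n,&k=1,\\ n^{1/2-1/(k+1)},&k\ge2.\end{cases}$$

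*Comment:* For $k\ge2$, the worst-case expected error of the empirical measure over half-spaces is thus of order $n^{-1/(k+1)}$. For iid rv's the order is $n^{-1/2}$ in every dimension. The case $k=1$ is the counterpart, for the Kolmogorov–Smirnov statistic, of Narayanan's random walk result.

PROOF OF THEOREM 4. Index the half-space $\{\theta'x\ge b\}$ by a unit vector $\theta$ and a number $b$, which can be confined to a bounded interval. The parameter set has $2^{-j}$-nets with at most $C2^{jk}$ points. By Assumption H, half-spaces whose parameters differ by $\delta$ differ on a set of probability at most $C\delta$.

Shifting the members of the $J$-th net by $\pm C2^{-J}$ gives brackets of $L^1$ width at most $C2^{-J}$. Pass successively to nearest points of the coarser nets. Each bracket function becomes a sum of $J+1$ terms, of which the $j$-th ranges over at most $C2^{jk}$ functions of variance at most $C2^{-j}$. By Lemma 1,

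$$\kappa_n^{[\,]}(\mathcal F)\le C\Big(\sqrt n\,2^{-J}+\sum_{j\le J}2^{j(k-1)/2}\Big).$$

The choice $2^J\asymp n^{1/(k+1)}$ gives the upper bounds.

For the lower bounds, it suffices to treat large $n$. By Theorem 3 and Lemma 3(i), we need only exhibit an admissible $g$.

Suppose $k=1$. The probability integral transformation reduces the problem to uniform $P$ on $[0,1]$. With $J=\lceil\sqrt n\rceil$ and $b$ uniform on $[0,1]$, take

$$g(x)=J^{-1}\sum_{j\le J}\sin2\pi j(x-b).$$

Parseval's identity gives (2.11). Also $Pg=0$, and

$$-E\langle g,1_{[0,b]}\rangle=J^{-1}\sum_{j\le J}(2\pi j)^{-1}\ge c\,n^{-1/2}\log n.$$

Suppose $k\ge2$. After an affine change of variables, $p\ge c_0>0$ on the unit ball $B$. Let $\psi(t)=\int\chi(r)\sin(rt)\,dr$, where $\chi\ge0$ is smooth, is supported in $(1,2)$, and has integral one. Then $\psi$ is a Schwartz function, $|\psi|\le1$, and

$$\int_0^\infty\psi(t)\,dt=\int\chi(r)r^{-1}dr>0.$$

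Let $\theta$ be uniform on the sphere and let $b$ be independent and uniform on $[-1/2,1/2]$. Define

$$g(x)=\frac{c_01_B(x)}{p(x)}\,\psi\Big(\frac{\theta'x-b}{\epsilon}\Big).$$

Clearly $|g|\le1$. For $h\in L^2(P)$, put $h_B=h1_B$. As a function of $b\in R$, $\langle g,h\rangle$ has a Fourier transform of modulus $c_0\epsilon|\hat\psi(\epsilon r)||\hat h_B(r\theta)|$. This vanishes for $|r|<1/\epsilon$. Plancherel's theorem and polar coordinates give

$$E\langle g,h\rangle^2\le C\epsilon^2\int\!\!\int_{|r|\ge1/\epsilon}|\hat h_B(r\theta)|^2\,dr\,d\theta\le C\epsilon^{k+1}\int h_B^2\,dx\le C_1\epsilon^{k+1}Ph^2.$$

So $g$ is admissible when $C_1\epsilon^{k+1}=1/n$.

Let $f=1\{\theta'x\ge b\}$. Let $A(s)$ be the $(k-1)$-dimensional volume of the slice of $B$ at height $s$. Uniformly in $\theta$ and $b$, as $\epsilon\to0$,

$$\langle g,f\rangle=c_0\epsilon\int_0^\infty\psi(t)A(b+\epsilon t)\,dt=c_0\epsilon\Big(A(b)\int_0^\infty\psi+o(1)\Big)\ge c\epsilon.$$

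Centering $f$ costs at most $E|Pg|\le n^{-1/2}$, which is $o(\epsilon)$ because $k\ge2$. Hence $\kappa_n(\bar{\mathcal F})\ge c\sqrt n\,\epsilon$ for large $n$, as required. □

## 4. EXAMPLE

Consider sampling from a population of $n$ units with fixed characteristics. Write $\sigma_i=1$ if unit $i$ is sampled and $\sigma_i=-1$ otherwise. Suppose that all we know about the design is that each unit is included with probability $1/2$ and each pair with probability $1/4$. Equivalently, the $\sigma_i$ are pairwise independent uniform signs.

For a characteristic $t\in R^n$, the Horvitz–Thompson estimator of the total $\sum t_i$ is $\sum(1+\sigma_i)t_i$. Its error is $\sigma't$, which has variance $|t|^2$ under every such design. The question is how large the error can be over a finite set $T$ of characteristics. Define

$$b(T)=\inf\Big\{\sup_{t\in T_1}\sum_i|t_i|+\pi_2(T_2):T\subset T_1+T_2\Big\},$$

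where $\pi_2$ is computed in Euclidean $R^n$.

THEOREM 5. *For every $n$ and every finite $T\subset R^n$,*

$$\tfrac16\,b(T)\le\sup_\sigma E\max_{t\in T}|\sigma't|\le b(T).$$

*The supremum is over pairwise independent uniform signs. The same bounds hold if it is restricted to triplewise independent signs.*

PROOF OF THEOREM 5. If $tt'\le S$ for all $t\in T_2$, then $E\sup_{T_2}(\sigma't)^2\le E\sigma'S\sigma=\operatorname{tr}S$. For $t\in T_1$, use $|\sigma't|\le\sum|t_i|$. This gives the upper bound.

For the lower bound, let $P$ be uniform on $\{1,\dots,n\}$. Then $\kappa_n(T)=b(T)/\sqrt n$, and (2.11) says that $g\in[-1,1]^n$ and $Egg'\le I$. Lemma 3(ii) gives such a $g$ with $E\max_T|g't|\ge b(T)/2$. Apply Lemma 4 with $z=g$. □

For fully independent signs, Bednorz and Latała (2014) prove the corresponding two-sided bound, with the Gaussian width of $T_2$ in place of $\pi_2(T_2)$. Passing from independence to pairwise independence therefore replaces the Gaussian width by the series norm. The best uniform guarantee that these inclusion probabilities can supply is obtained, within a factor of six, by discarding a part that is small in $\ell^1$ and applying Andrews's inequality to the rest.

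## FOOTNOTES

[1] Countability only serves to control null sets. A bounded class whose members are pointwise limits of sequences from a countable subclass has the same suprema as that subclass. Half-spaces are treated in this way.

[2] In this setting, Assumption A asks for pointwise expansions $\sum c_jh_j$ with $\sum|c_j|P|h_j|<\infty$. It also asks for summable weights $a_j$ with $\sum a_j\operatorname{Var}h_j<\infty$ and $\sup_f\sum_{j\ge J}|c_j|^2/a_j\to0$. Suppose in addition that $\sup_f\sum_j|c_j|^2/a_j<\infty$; Andrews's proof of total boundedness uses this. Then Assumption S follows by centering $h_j$, absorbing a multiple of $\sqrt{a_j}$ into it, and separating real and imaginary parts. Conversely, under Assumption S, put $a_j=\ell_jPh_j^2$, with $\ell_j\uparrow\infty$ slowly enough that $\sum a_j<\infty$. After the $h_j$ are rescaled to unit variance, Assumption A holds for $\bar{\mathcal F}$ off a null set.
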